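# Optimal Forecasting Rates for Gaussian Processes with Distribution Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Gamboa, Loubes and Venet introduced Gaussian processes indexed by probability distributions, with covariances built from the Wasserstein distance. We determine how accurately these processes can be forecast from $n$ observations when the inputs are arbitrary distributions on an interval. For the power exponential and fractional Brownian kernels of exponent $H<1$, the optimal mean square error is equivalent to a constant times $(\log n)^{-3H}$, with or without noise. The constant is given by an entropy problem, and is attained by a predictor that does not use the covariance. The spacing of the inputs suggests the slower rate $(\log n)^{-2H}$, which kernel smoothing cannot beat. For the Gaussian kernel $e^{-\lambda W_2^2}$ the noiseless error is $n^{-1}\exp\{\Theta((\log n)^{2/5})\}$. A single formula covers every completely monotone covariance. We also find the optimal exponent for multidimensional distribution inputs when $H<1$.

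## I. Introduction

Kriging forecasts an unknown function by its conditional mean under a Gaussian process model. On a Euclidean domain its accuracy is governed by the spacing of the observations. If the variogram behaves like $r^{2H}$ with $H<1$, and $n$ well-placed points leave gaps of size $h$, the noiseless mean square error is of order $h^{2H}$ [2], [3]. Copying the nearest observation already achieves this order.

Bachoc, Gamboa, Loubes and Venet [1] extended Kriging to inputs that are distributions on the real line. They constructed fractional Brownian and stationary kernels from the Wasserstein distance $W_2$. For inputs whose supports drift to infinity, they proved that estimating the covariance does not affect the forecast asymptotically. Their simulations, however, use distributions on $[0,1]$, and show a large advantage of Kriging over the kernel regression of [4]. This leaves a basic question open. How small is the forecast error on a fixed domain, and how does it depend on the kernel?

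Later work has supplied kernels for multidimensional distributions [5], [6], microergodicity on Hilbert balls [5], and increasing-domain asymptotics for functional inputs [7]. Rates for kernel ridge regression on distributions are given in [8]–[10], under assumptions on the regression function or on the eigenvalues of the kernel. For Gaussian kernels with product structure, dimension-free polynomial rates were obtained in [11]. Logarithmic lower bounds are known in functional regression [12]. To our knowledge, the optimal rate was not known for any of the kernels of [1].

In this paper we answer the question for all of them. Since $n$ distributions on $[0,1]$ leave gaps of size $h\asymp1/\log n$, one would expect an error of order $h^{2H}$. The true order is $h^{3H}$. More precisely, a stationary kernel of [1] is a mixture of the Gaussian kernels $e^{-\lambda W_2^2}$. We show that there is a universal constant $\kappa$ such that the components with
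$$\lambda<(\log n/\kappa)^3$$
can be forecast almost perfectly, while in the worst case the others cannot be forecast at all. We also estimate the error below this threshold. At $H=1$ the rate becomes polynomial, with the same exponent as for Brownian motion on an interval.

The gain over $h^{2H}$ comes from fitting polynomials of high degree in many variables, a mechanism also found in high-dimensional kernel regression [13]. Our proofs use the adaptive partitions of Birman and Solomjak [14], the typical subspaces of Schumacher [15], and the exponential code lengths of Campbell [16]. The entropy of a kernel operator is studied in [17]. The passage from subspaces to designs uses determinant arguments in the style of [18], [19].

Section II fixes the notation. Section III states the optimal rates. Section IV treats unknown covariances and kernel regression, and Section V treats multidimensional inputs. The appendix contains the proofs.

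## II. Generalities

Throughout, $L=\log n$. The letters $c,C$ denote positive constants that may change from line to line.

*a) The index space.* We identify a distribution on $[0,1]$ with its quantile function. The index space is then the compact set $\mathcal Q\subset L^2(0,1)$ of nondecreasing functions from $[0,1]$ to $[0,1]$, and $W_2$ is the $L^2$ distance $\|x-y\|$.

*b) Covariance kernels.* Let $G_\lambda(x,y)=e^{-\lambda\|x-y\|^2}$. The stationary kernels of [1, Section IV] are $F(W_2^{2H})$, with $F$ completely monotone and $0<H\le1$. The function $t\mapsto F(t^H)$ is again completely monotone. After normalizing the variance, these kernels are therefore
$$k_\sigma=\int_{[0,\infty)}G_\lambda\,d\sigma(\lambda),\tag{1}$$
where $\sigma$ is a probability measure. We exclude $\sigma=\delta_0$ and write $\bar\sigma(\lambda)=\sigma((\lambda,\infty))$.

The fractional Brownian motion of [1], with $0<H<1$ and any origin, has variogram $\|x-y\|^{2H}=2\int(1-G_\lambda)\,d\sigma$. Here $\sigma$ is the infinite measure with
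$$\bar\sigma(\lambda)=\frac{\lambda^{-H}}{2\Gamma(1-H)}.\tag{2}$$

*c) Forecast errors.* Let $Y$ be a centered Gaussian process. We observe $y_i=Y(x_i)+\tau\varepsilon_i$ for $i=1,\dots,n$, where $\tau\ge0$ is fixed and the $\varepsilon_i$ are independent standard Gaussian variables. The Kriging variance
$$v(x\mid x_1,\dots,x_n)=\operatorname{Var}(Y(x)\mid y_1,\dots,y_n)$$
is the smallest mean square error of any predictor of $Y(x)$. We consider
$$U_n=\inf_{x_1,\dots,x_n}\ \sup_x\ v(x\mid x_1,\dots,x_n),\qquad R_n=\sup_\pi\ \mathbb E\,v(X_0\mid X_1,\dots,X_n),$$
where $X_0,\dots,X_n$ are independent inputs with common law $\pi$. Thus $U_n$ is the uniform error of the best design, and $R_n$ is the error with random inputs under the least favorable law. **The symbol $e_n$ stands for either of them.** When $\tau=0$, $U_n^{1/2}$ is also the optimal uniform error for recovering, from $n$ values, a function in the unit ball of the reproducing kernel Hilbert space.

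*d) Eigenvalues and widths.* Let $\theta_1(k,\pi)\ge\theta_2(k,\pi)\ge\cdots$ be the eigenvalues of the operator with kernel $k$ on $L^2(\pi)$, and let $t_d(k,\pi)=\sum_{j>d}\theta_j(k,\pi)$. By Ky Fan's principle, $t_d$ is an infimum of linear functions of $k$, hence superadditive in $k$.

Given a feature map $\phi$ with $k(x,y)=\langle\phi(x),\phi(y)\rangle$, put
$$\delta_d(k)=\inf_{\dim V\le d}\ \sup_x\ \operatorname{dist}(\phi(x),V)^2 .$$
This does not depend on the choice of $\phi$, and one may take $\phi(x)=Y(x)$. The optimality of the Karhunen–Loève expansion states that
$$\int\operatorname{dist}(\phi(x),V)^2\,d\pi(x)\ge t_d(k,\pi)\quad\text{if }\dim V\le d.\tag{3}$$
In particular $t_d\le\delta_d$.

*e) The constant $\kappa$.* The eigenvalues of $G_\gamma$ sum to one. Taking the supremum over finitely supported laws on $\mathcal Q$, we define
$$\chi(\gamma)=\sup_\pi\sum_j\theta_j(G_\gamma,\pi)\log\frac1{\theta_j(G_\gamma,\pi)},\qquad \kappa=\sup_{\gamma\ge1}\frac{\chi(\gamma)}{\gamma^{1/3}}.\tag{4}$$

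## III. Optimal rates for distribution inputs

### A. A sharp threshold

**Theorem III.1.** *We have $0<\kappa<\infty$. Let $Y$ have covariance (1), or be a fractional Brownian motion with $0<H<1$. Let $\tau\ge0$. For every $\eta\in(0,1)$ there is $c>0$ such that, as $n\to\infty$,*
$$(1-o(1))\ \bar\sigma\!\left(\Big(\frac{(1+\eta)\log n}{\kappa}\Big)^3\right)\le e_n\le\bar\sigma\!\left(\Big(\frac{(1-\eta)\log n}{\kappa}\Big)^3\right)+O(n^{-c}).$$
*In particular, if $\bar\sigma$ is regularly varying at infinity, then*
$$e_n\sim\bar\sigma\big((\log n/\kappa)^3\big).$$

**Example.** Consider the power exponential kernel $\exp(-W_2^{2H}/\ell)$ with $H<1$. The Tauberian theorem [22, XIII.5] gives $\bar\sigma(\lambda)\sim\lambda^{-H}/(\ell\,\Gamma(1-H))$. Hence
$$e_n\sim\frac1{\ell\,\Gamma(1-H)}\Big(\frac\kappa{\log n}\Big)^{3H}.\tag{5}$$
By (2), the same formula holds for fractional Brownian motion with $\ell=2$. A Matérn kernel of smoothness $\nu$ has an inverse gamma mixing measure, and $e_n$ is equivalent to a constant times $(\log n)^{-3\nu}$. None of these equivalents depends on the noise level.

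### B. General stationary processes

For smooth kernels the error comes from the components below the threshold. Let $a=1$ if $\tau=0$ and $a=1/2$ if $\tau>0$. Define
$$\Psi_n(b)=\int\min\Big\{1,\ n^{-a}\exp\big(b\,(1+\lambda)^{1/5}(\log n)^{2/5}\big)\Big\}\,d\sigma(\lambda).$$

**Theorem III.2.** *For every covariance (1) and every $\tau\ge0$, there are $c,C>0$ such that, for $n$ large enough,*
$$c\,\Psi_n(c)\le e_n\le C\,\Psi_n(C).$$

**Example.** The Gaussian kernel corresponds to a point mass $\sigma$, and the rational quadratic kernel to a gamma law. Together with (5) we obtain the following errors.

| Kernel | Exact observations | Noisy observations |
|---|---|---|
| $\exp(-W_2^{2H}/\ell)$, $H<1$ | $\asymp(\log n)^{-3H}$ | $\asymp(\log n)^{-3H}$ |
| $(1+W_2^2/\ell)^{-\beta}$ | $n^{-1}e^{\Theta((\log n)^{1/2})}$ | $n^{-1/2}e^{\Theta((\log n)^{1/2})}$ |
| $\exp(-W_2^2/\ell)$ | $n^{-1}e^{\Theta((\log n)^{2/5})}$ | $n^{-1/2}e^{\Theta((\log n)^{2/5})}$ |

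### C. Ideas of proof

The upper bounds rest on the following estimate for a single Gaussian kernel.

**Theorem III.3.**

*(a) There is a universal constant $C$ such that, for $\lambda\ge1$, $0<\epsilon<1$ and $d\ge0$,*
$$\delta_d(G_\lambda)\le(d+1)^{\epsilon-1}\exp\big(C(\lambda/\epsilon^2)^{1/3}\big).$$

*(b) We have $0<\kappa<\infty$. For every $\eta>0$ there is $c>0$ such that $\delta_d(G_\lambda)\le d^{-c}$ whenever $\lambda$ is large enough and $\log d\ge(1+\eta)\kappa\lambda^{1/3}$.*

The exponent $3$ comes from a self-similarity of $\mathcal Q$. The *concatenation* of $x_1,\dots,x_N\in\mathcal Q$ is the element of $\mathcal Q$ given by
$$x(u)=\frac{i-1+x_i(Nu-i+1)}N,\qquad \frac{i-1}N<u\le\frac iN .$$
Two concatenations satisfy
$$\|x-y\|^2=N^{-3}\sum_i\|x_i-y_i\|^2,\qquad G_{N^3\gamma}(x,y)=\prod_iG_\gamma(x_i,y_i).\tag{6}$$
So $G_\lambda$ contains a tensor product of about $\lambda^{1/3}$ fixed kernels, which yields the lower bounds. Conversely, we cover $\mathcal Q$ by few sets on which $G_\lambda$ is such a product. On each factor we choose a basis and code lengths that suit all inputs at once.

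**Remark.** Since $d\,\theta_{2d}\le\delta_d$, part (a) gives $\theta_j(G_\lambda,\pi)=O(j^{-b})$ for every $b<2$, uniformly in $\pi$. For this kernel, an upper bound on eigenvalues of the kind assumed in [8] thus holds for every law of the inputs.

## IV. Unknown covariance and kernel regression

### A. Forecasting without model selection

Kriging requires the covariance, which in [1] is estimated by maximum likelihood. The optimal constant can be reached without this step.

**Theorem IV.1.** *There are linear predictors $\tilde Y_n$, depending neither on $\sigma$, $\tau$ nor $\pi$, with the following property. For every process of Theorem III.1 with $\bar\sigma$ regularly varying, and every $\tau\ge0$,*
$$\sup_\pi\ \mathbb E\big(Y(X_0)-\tilde Y_n(X_0)\big)^2\sim\bar\sigma\big((\log n/\kappa)^3\big).$$

### B. Comparison with kernel regression

We call *smoother* a predictor $\hat Y(x)=\sum_iw_iy_i$ whose weights depend only on $x,x_1,\dots,x_n$ and satisfy $\sum_i|w_i|\le1$. This includes nearest neighbor rules and the kernel regression of [4], for any distance and any bandwidth chosen from the inputs.

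**Proposition IV.2.** *There are a universal constant $C$ and laws $\pi_n$ on $\mathcal Q$ such that, for $n\ge2$, every covariance (1), every design and every smoother,*
$$\int\mathbb E\big(Y(x)-\hat Y(x)\big)^2d\pi_n(x)\ge\tfrac14\,\bar\sigma\big(C(\log n)^2\big).$$

For the power exponential kernel with $H<1$, the worst-case error of any smoother therefore exceeds that of Kriging by a factor of order at least $(\log n)^H$. This is an asymptotic counterpart of the numerical comparison in [1, Section VI-B].

## V. Multidimensional distribution inputs

The definitions (1), $U_n$ and $R_n$ make sense on any compact subset $K$ of a Hilbert space. Let $\mathcal N(K,r)$ be the number of balls of radius $r$ needed to cover $K$.

**Theorem V.1.** *Assume that $\log\mathcal N(K,r)\asymp r^{-\alpha}$ as $r\to0$, with $\alpha>0$. Assume that for some $b>0$ and all $m$, the set $K$ lies within distance $Cm^{-b}$ of a subspace of dimension $m$. Let $Y$ have covariance (1), with $\bar\sigma(\lambda)\asymp\lambda^{-\nu}$ at infinity for some $\nu>0$. Then, for $\tau\ge0$ and $n$ large,*
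$$c\,(\log n)^{-\nu(1+2/\alpha)}\le e_n\le C\,(\log n)^{-\nu(1+2/\alpha)}(\log\log n)^\nu .$$

For a distribution $\mu$ on $[0,1]^D$, let $T_\mu$ be the optimal transport map from the uniform law to $\mu$. Following [5], we compare distributions through $\|T_\mu-T_{\mu'}\|_{L^2}$, which equals $W_2$ when $D=1$.

**Corollary V.2.** *On the distributions on $[0,1]^D$, the kernel $\exp(-\|T_\mu-T_{\mu'}\|^{2H}/\ell)$ with $H<1$ satisfies*
$$e_n=(\log n)^{-H(1+2/D)+o(1)}.$$

The spacing of the inputs would give the exponent $2H/D$. Kriging gains an additional $H$ in every dimension.

## VI. Conclusion

We have determined the forecast error of the Wasserstein Gaussian processes of [1] on a fixed domain. It is logarithmic for kernels of finite smoothness and polynomial for the Gaussian kernel. In the first case it is smaller than the spacing of the inputs suggests, and we obtained its exact equivalent.

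The lower bounds concern the whole index space or the least favorable input law, and particular laws may allow faster rates. The inputs are assumed to be observed exactly. We do not have a closed form for $\kappa$, the best constants in Theorem III.2, or the correct power of $\log\log n$ in Theorem V.1.

## Appendix: Proofs

### A. Proofs for Section III

Lemmas A.3 to A.6, used below, are proved in part B independently of the theorems.

For $0<s<1$ let
$$A_s(\gamma)=\inf\ \sup_{x\in\mathcal Q}\ \sum_jw_j^{-s}f_j(x)^2 .$$
The infimum is over all expansions $G_\gamma(x,y)=\sum_jf_j(x)f_j(y)$ on $\mathcal Q$ and all positive weights with $\sum_jw_j\le1$. Since $r\mathcal Q\subset\mathcal Q$ for $0\le r\le1$, both $A_s(\gamma)$ and $\delta_d(G_\gamma)$ are nondecreasing in $\gamma$.

**Lemma A.1.**

*(a) $A_s(\gamma)$ is finite, and $A_{1-\epsilon}(\gamma)$ is bounded by a universal constant when $\gamma\le\epsilon^2/2$.*

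*(b) For each $\gamma$, we have $\log A_s(\gamma)\le s(\chi(\gamma)+4)$ for all small enough $s$.*

*Proof.* (a) Let $P_0$ be the projection on the constants. For $j\ge1$, let $P_j$ be the projection on the Haar functions of the dyadic intervals of length $2^{1-j}$. If $x\in\mathcal Q$ increases by $\Delta_I$ on $I$, its Haar coefficient on $I$ is at most $|I|^{1/2}\Delta_I/2$ in absolute value. Hence $\|P_jx\|^2\le2^{-j}$, while $P_j$ has rank at most $2^j$.

Summing over finitely supported sequences $\mathbf m$ of nonnegative integers,
$$G_\gamma(x,y)=\sum_{\mathbf m}e^{-\gamma\|x\|^2-\gamma\|y\|^2}\prod_j\frac{(2\gamma\langle P_jx,P_jy\rangle)^{m_j}}{m_j!}.$$
The term $\mathbf m$ is a positive definite kernel. Its rank is at most $D_{\mathbf m}=\prod_j2^{jm_j}$ and its diagonal is at most $E_{\mathbf m}=\prod_j(2\gamma2^{-j})^{m_j}/m_j!$.

Put $p=1/(1+s)\ge1/2$ and $Z=\sum_{\mathbf m}(E_{\mathbf m}D_{\mathbf m}^s)^p$. Expand the term $\mathbf m$ with $D_{\mathbf m}$ functions, each of weight $(E_{\mathbf m}D_{\mathbf m}^s)^p/(ZD_{\mathbf m})$. This gives $A_s(\gamma)\le Z^{1+s}$. With $s=1-\epsilon$,
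$$Z\le\prod_{j\ge0}\sum_{m\ge0}\frac{z_j^m}{\sqrt{m!}},\qquad z_j=(2\gamma2^{-j\epsilon})^p .$$
The inner sum is finite, and at most $1+3z_j$ when $z_j\le1$. So $Z<\infty$. If $2\gamma\le\epsilon^2$, then $z_j\le\epsilon2^{-j\epsilon/2}$ and $\sum_jz_j\le4$, so $Z\le e^{12}$.

(b) Take an expansion with $\sup_x\sum_jw_j^{-1/2}f_j(x)^2<\infty$. As $w_j\to0$, there is $m$ such that
$$\sum_{j>m}f_j(x)^2\log(1/w_j)\le1\quad\text{for all }x.$$
The map $f=(f_1,\dots,f_m)^\top$ is continuous. Let $g(t)=t-t\log t$, and let $\rho$ maximize $\operatorname{Tr}g(\rho+I/m)$ over the compact convex hull of the matrices $f(x)f(x)^\top$. Then $\rho=\int ff^\top d\pi$ for a finitely supported $\pi$.

After a rotation of $f$, we may assume that $\rho$ is diagonal, with entries $\rho_1\ge\dots\ge\rho_m$. The kernel $G_\gamma(x,y)-f(x)^\top f(y)$ is positive definite, so $\rho_j\le\theta_j(G_\gamma,\pi)$. Since $g'=-\log$ and $g$ increases on $[0,1]$, the first-order condition at $\rho$ gives, for every $x$,
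$$\sum_{j\le m}f_j(x)^2\log\frac1{\rho_j+1/m}\le\sum_{j\le m}\rho_j\log\frac1{\rho_j+1/m}\le\sum_{j\le m}g(\rho_j)\le1+\chi(\gamma).$$
Set $w_j'=(\rho_j+1/m)/3$ for $j\le m$ and $w_j'=w_j/3$ for $j>m$. These weights sum to at most one.

Under the probability vector $(f_j(x)^2)_j$, the nonnegative variable $\xi=\log(1/w_j')$ has mean at most $\chi(\gamma)+2+\log3$. Moreover $\mathbb Ee^{\xi/2}$ is bounded uniformly in $x$. Thus
$$\mathbb Ee^{s\xi}\le1+s(\chi(\gamma)+2+\log3)+O(s^2)$$
uniformly in $x$, which proves (b). ∎

**Lemma A.2.** *For $\lambda>0$, integers $N,M\ge1$, $d\ge0$ and $0<s<1$,*
$$\delta_d(G_\lambda)\le\Big(\frac{(2M)^{CN}}{d+1}\Big)^s\sup\prod_iA_s(\gamma_i).$$
*Here $C$ is universal, and the supremum is over families of at most $7N$ positive numbers such that*
$$\gamma_i\le10\lambda/N^3,\qquad\sum_i\gamma_i^{1/3}\le(1+7/M)\lambda^{1/3}.$$

*Proof.* Given $x\in\mathcal Q$, start from $[0,1]$ and bisect an interval $I$ whenever $|I|>1/N$ or $|I|\Delta_I^2>N^{-3}$. Fewer than $2N$ intervals are bisected for the first reason. At a depth $j$ with $2^j\ge N$, at most $N^{3/2}2^{-j/2}$ are bisected, because the increments at that depth sum to at most one. In total there are at most $6N$ bisections. We obtain at most $7N$ intervals $I_i=[u_{i-1},u_i]$.

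Record the bisection tree and the nondecreasing integers $h_i=\lfloor NMx(u_i)\rfloor$. The number of possible records is
$$B\le4^{6N+1}\binom{NM+8N}{8N}\le(2M)^{CN}.$$
Call *cell* the set of $x$ with a given record. On $I_i$, every element of the cell takes values in the interval with left endpoint $h_{i-1}/(NM)$ and length $a_i=(h_i-h_{i-1}+1)/(NM)$. We have $\sum_ia_i\le1+7/M$. Also $a_i\le\Delta_{I_i}+2/N$, so $|I_i|a_i^2\le10N^{-3}$.

Rescale the restriction of $x$ to $I_i$ to an element $x_i$ of $\mathcal Q$. On the cell,
$$G_\lambda(x,y)=\prod_iG_{\gamma_i}(x_i,y_i),\qquad\gamma_i=\lambda|I_i|a_i^2 .$$
The $\gamma_i$ satisfy the stated constraints, the second by Hölder's inequality.

Take products of expansions and of weights for the $G_{\gamma_i}$. At most $d'$ product weights exceed $1/(d'+1)$. Keeping the corresponding coordinates shows that, on the cell,
$$\delta_{d'}\le(d'+1)^{-s}\prod_iA_s(\gamma_i).$$
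Finally take $d'=\lfloor d/B\rfloor$ and add the subspaces associated with the $B$ cells. ∎

*Proof of Theorem III.3.* For (a), apply Lemmas A.2 and A.1(a) with $s=1-\epsilon$, $M=1$ and $N=\lceil(20\lambda/\epsilon^2)^{1/3}\rceil$.

We turn to (b). A law with two atoms shows that $\kappa>0$. Let $\gamma\ge1$ and $\theta_j=\theta_j(G_\gamma,\pi)$. Part (a) with $\epsilon=1/2$ gives $\sum_{j\ge u}\theta_j\le u^{-1/2}e^{C\gamma^{1/3}}$ for $u\ge1$. Hence $\sum_j\theta_j\log j\le C\gamma^{1/3}$. By Gibbs' inequality the entropy of $(\theta_j)$ is at most $\sum_j\theta_j\log(2j^2)$. So $\kappa<\infty$.

Fix $M$ and $\beta>0$, and take $N=\lceil\beta\lambda^{1/3}\rceil$ in Lemma A.2. The integers $\lceil\gamma_i\rceil$ then lie in a finite set that depends only on $\beta$. By Lemma A.1(b) and (4), there is $s=s(\beta)>0$ such that
$$\log A_s(\gamma_i)\le s\big(\chi(\lceil\gamma_i\rceil)+4\big)\le s\big(\kappa\gamma_i^{1/3}+\kappa+4\big).$$
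Therefore
$$s^{-1}\log\delta_d(G_\lambda)\le-\log d+(1+7/M)\kappa\lambda^{1/3}+CN\log(2M).$$
Choose $M$ large and then $\beta$ small. For large $\lambda$, the last two terms sum to at most $(1+\eta/2)\kappa\lambda^{1/3}$. This proves (b). ∎

*Proof of Theorem III.1.* We begin with the upper bound. Let $\Lambda=((1-\eta)L/\kappa)^3$ and $d=\lceil n^{1-\eta/2}\rceil$. By Theorem III.3(b) and monotonicity, $\delta_d(G_l)\le n^{-c}$ for all $l\le\Lambda+1$. Lemma A.5 then provides a function space $\mathcal F$ and a process $Z$ with paths in $\mathcal F$ such that
$$\dim\mathcal F\le n^{1-\eta/3},\qquad\sup_x\mathbb E(Y(x)-Z(x))^2\le\bar\sigma(\Lambda)+C_\sigma n^{-c}.\tag{7}$$
This holds for $n\ge n_0(\eta)$, and neither $\mathcal F$ nor $c$ depends on $\sigma$. Lemma A.3(a) concludes.

For the lower bound let $\Lambda=((1+\eta)L/\kappa)^3$. Choose $\gamma\ge1$ and a finitely supported $\pi_0$ such that the eigenvalues $\theta_j(G_\gamma,\pi_0)$ have entropy $S>\kappa\gamma^{1/3}/(1+\eta)$. Put $N=\lfloor(\Lambda/\gamma)^{1/3}\rfloor$, so that $NS/L$ has a limit greater than one. Let $\pi$ be the law of the concatenation of $N$ independent inputs of law $\pi_0$.

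By (6), the eigenvalues of $G_{N^3\gamma}$ under $\pi$ are the products $\theta_{j_1}\cdots\theta_{j_N}$. Fix a small $\zeta>0$. By the law of large numbers, the products exceeding $e^{-N(S-\zeta)}$ have total mass $o(1)$. Any $n+1$ of the others have mass at most $(n+1)e^{-N(S-\zeta)}=o(1)$. Thus $t_{n+1}(G_{N^3\gamma},\pi)\to1$.

For $\lambda\ge\lambda'$ we have
$$G_\lambda(x,y)=\mathbb E\big[e^{i\xi(x)}G_{\lambda'}(x,y)e^{-i\xi(y)}\big],$$
where $\xi$ is centered Gaussian with covariance $2(\lambda-\lambda')\langle x,y\rangle$. The operator of $G_\lambda$ is therefore an average of unitary conjugates of that of $G_{\lambda'}$. By concavity, $t_{n+1}(G_\lambda,\pi)$ is nondecreasing in $\lambda$. For $k'=\int_{(\Lambda,\infty)}G_\lambda\,d\sigma$, superadditivity now gives
$$t_{n+1}(k',\pi)\ge(1-o(1))\,\bar\sigma(\Lambda).$$
Let $Y'$ have covariance $k'$. In the stationary case, $Y$ is the sum of $Y'$ and an independent process. In the fractional Brownian case with origin $x_0$, it is the sum of $Y'-Y'(x_0)$ and an independent process. By (3), subtracting $Y'(x_0)$ costs at most one dimension. In both cases the covariance $k$ of $Y$ satisfies $t_n(k,\pi)\ge t_{n+1}(k',\pi)$, and Lemma A.4 concludes.

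For regularly varying $\bar\sigma$, the term $n^{-c}$ is negligible. Letting $\eta\to0$ gives the equivalent. ∎

*Proof of Theorem III.2.* Write $\psi(\lambda)=(1+\lambda)^{1/5}L^{2/5}$. For large $n$, every fixed power of $L$ is at most $e^{\psi(\lambda)}$, uniformly in $\lambda$.

We first prove the upper bound. Theorem III.3(a) with $\epsilon=\frac12l^{1/5}L^{-3/5}$ gives
$$\delta_d(G_l)\le(d+1)^{-1}\exp(Cl^{1/5}L^{2/5}),\qquad1\le l\le L^3+1,\quad d\le n.$$
Insert this in Lemma A.5, and absorb the factor $CL\Lambda$ in the dimension into the exponential. For $1\le\Lambda\le L^3$ and $0\le d\le n$ we obtain
$$\delta_d(k_\sigma)\le\bar\sigma(\Lambda)+\frac1{d+1}\int_{[0,\Lambda]}e^{C\psi}d\sigma+\frac Cn .$$
For $d$ below $CL\Lambda$, this follows directly from $\delta_d\le1$.

If $\tau>0$, use Lemma A.3(a) with $d=\lceil\sqrt n\,\rceil$. If $\tau=0$, use Lemma A.3(b). In both cases, for some $C'\ge1$,
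$$e_n\le4\bar\sigma(\Lambda)+n^{-a}\int_{[0,\Lambda]}e^{C'\psi}d\sigma+CL^2n^{-a}.$$
Choose $\Lambda$ so that $e^{C'\psi(\Lambda)}=n^a$. It lies in $[1,L^3]$ for large $n$. The right-hand side is then at most $5\Psi_n(C')$.

We now prove the lower bound. With $C_1=(2/\kappa)^3$, Theorem III.1 gives
$$e_n\ge\tfrac12\bar\sigma(C_1L^3).\tag{8}$$
Fix $\lambda_0>0$ with $\sigma([\lambda_0,2\lambda_0])>0$. For $\lambda_0\le\Lambda\le C_1L^3$, put $p=\sigma([\Lambda,2\Lambda])$ and $E=\exp(c_1\Lambda^{1/5}L^{2/5})$. Here $c_1$ is the constant of Lemma A.6, decreased if necessary so that $E\le n$.

If $\tau=0$, Lemmas A.4 and A.6 with $d=2n$ give $e_n\ge n\theta_{2n}\ge pE/(4n)$. If $\tau>0$, take $d=\lceil\sqrt{nE}\,\rceil$. Then $\theta_d\ge p/(4n)$, and Lemma A.4 gives $e_n\ge cp\sqrt{E/n}$. In both cases
$$e_n\ge c\,n^{-a}\,\sigma([\Lambda,2\Lambda])\exp\big(\tfrac12c_1\Lambda^{1/5}L^{2/5}\big).$$
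Sum this over the $O(\log L)$ values $\Lambda=2^i\lambda_0\le C_1L^3$. The factor $\log L$ is absorbed by decreasing the constant in the exponent. The block $i=0$ has positive mass, so it also controls the interval $[0,\lambda_0]$. Hence, for some $c'>0$ and large $n$,
$$e_n\ge n^{-a}\int_{[0,C_1L^3]}e^{c'\psi}d\sigma .$$
Together with (8), this gives $3e_n\ge\Psi_n(c')$. ∎

### B. Technical lemmas for Section III

In the next two lemmas, $k$ is any continuous covariance on a compact metric space, and $k(x,x)\le v_0$.

**Lemma A.3.** *For $n$ large, with $C$ depending only on $v_0$ and $\tau$:*

*(a) $e_n\le\delta_d(k)+CdL^2/n$ for every $d\ge1$;*

*(b) if $\tau=0$, then $e_n\le\frac3n+\frac3n\sum_{m=1}^{n+1}\delta_{\lfloor m/(3L)\rfloor}(k)$.*

*Proof.* For a sequence $x_1,\dots,x_{n+1}$ put $v_m=v(x_m\mid x_1,\dots,x_{m-1})$. We claim that it suffices to bound $\frac1{n+1}\sum_mv_m$ for all sequences along which $v_m$ is nonincreasing.

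For $U_n$, choose each $x_m$ to maximize the current Kriging variance. Then $v_m$ is nonincreasing and $U_n\le v_{n+1}$. For $R_n$, order $X_0,\dots,X_n$ by the same rule, maximizing among the points not yet chosen. The variance at $x_m$ given the $n$ other observations is at most $v_m$. By exchangeability, the average of these variances has expectation $\mathbb E\,v(X_0\mid X_1,\dots,X_n)$. This proves the claim.

Let $d\ge0$, $m\ge3dL$ and $b=\tau^2+\delta_d+1/n$. Let $K_m=(k(x_i,x_j))_{i,j\le m}$. Its $d$ largest eigenvalues are at most $mv_0$, and by (3) the others sum to at most $m\delta_d$. The arithmetic-geometric mean inequality gives
$$(\tau^2+v_m)^m\le\prod_{i\le m}(\tau^2+v_i)=\det(\tau^2I+K_m)\le(\tau^2+mv_0)^d\Big(\frac{mb}{m-d}\Big)^{m-d}\le b^mn^{3d}.$$
In the last step we used $(m/(m-d))^{m-d}\le e^d$ and $e(\tau^2+mv_0)\le bn^3$. So $\tau^2+v_m\le be^{3dL/m}$.

Taking $\tau=0$ and $d=\lfloor m/(3L)\rfloor$ gives (b). For (a) we get $v_m\le\delta_d+1/n+CdL/m$. This also holds for $m<3dL$, since $v_m\le v_0$. It remains to average over $m$. ∎

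**Lemma A.4.** *For every law $\pi$ we have $e_n\ge t_n(k,\pi)$. If $\tau>0$ and $\theta_d=\theta_d(k,\pi)>0$, then also*
$$e_n\ge\frac d{\theta_d^{-1}+n\tau^{-2}}.$$

*Proof.* In each case we bound the Kriging variance from below, on average under a fixed law and for every design. This bounds both $U_n$ and $R_n$. The first claim is (3), with $V$ the span of the observations.

For the second, write $Y(x)=f(x)^\top\xi+Y'(x)$. Here $\xi\sim\mathcal N(0,I_d)$ consists of the first $d$ normalized Karhunen–Loève coefficients under $\pi$, and $Y'$ is independent of $\xi$. The map $f$ is continuous and $\int ff^\top d\pi\succeq\theta_dI$. Conditioning also on $Y'$ gives
$$v(x\mid x_1,\dots,x_n)\ge f(x)^\top B^{-1}f(x),\qquad B=I+\tau^{-2}\sum_if(x_i)f(x_i)^\top .$$
Let $\pi_*$ maximize $\det\int ff^\top d\pi_*$, and call this matrix $M$. The first-order condition is the Kiefer–Wolfowitz inequality [20]: $f(x)^\top M^{-1}f(x)\le d$ for all $x$. Integrating it under $\pi$ gives $\operatorname{Tr}M^{-1}\le d/\theta_d$. Hence $\operatorname{Tr}(M^{-1}B)\le d(\theta_d^{-1}+n\tau^{-2})$. By the Cauchy–Schwarz inequality,
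$$\int v\,d\pi_*\ge\operatorname{Tr}(MB^{-1})\ge\frac{d^2}{\operatorname{Tr}(M^{-1}B)},$$
which proves the claim. ∎

**Lemma A.5.** *Let the index set be a compact subset of the unit ball of a Hilbert space. Let $n$ be large, $\Lambda\ge1$ and $d\ge1$. There is a function space $\mathcal F$ of dimension at most $CL\Lambda d$, not depending on $\sigma$, with the following property. If $Y$ has covariance (1), there is a process $Z$ with paths in $\mathcal F$, jointly Gaussian with $Y$, such that*
$$\sup_x\mathbb E(Y(x)-Z(x))^2\le\bar\sigma(\Lambda)+C\int_{[0,\Lambda]}\Big(\delta_d(G_{\lfloor\lambda\rfloor+1})+\frac1n\Big)d\sigma(\lambda).$$
*For fractional Brownian motion the same holds with $\min(1,\lambda)\,d\sigma(\lambda)$ in the integral. In both cases the right-hand side bounds $\delta_{\dim\mathcal F}$.*

*Proof.* A feature map of $G_\lambda$ is
$$\phi_\lambda(x)=e^{-\lambda\|x\|^2}\Big(\frac{(2\lambda)^{m/2}}{\sqrt{m!}}\,x^{\otimes m}\Big)_{m\ge0}.\tag{9}$$
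We realize $Y(x)$ as the image of $(\phi_\lambda(x))_\lambda$ under an isonormal process on the corresponding vector-valued space $L^2(\sigma)$. With $l=\lfloor\lambda\rfloor+1$,
$$\phi_\lambda(x)=e^{(l-\lambda)\|x\|^2}\,\Gamma_\lambda\phi_l(x),$$
where the contraction $\Gamma_\lambda$ multiplies the component of degree $m$ by $(\lambda/l)^{m/2}$.

Choose an orthogonal projection $\Pi_l$ of rank at most $d$ with $\sup_x\|\phi_l(x)-\Pi_l\phi_l(x)\|^2\le\delta_d(G_l)+1/n$. Let $r=\lceil L\rceil$, so that $r!^2\ge n$. For $\lambda\le\Lambda$, replace $\phi_l$ by $\Pi_l\phi_l$, and replace the exponential by its Taylor polynomial of degree $r-1$. The error has norm at most $e\|\phi_l(x)-\Pi_l\phi_l(x)\|+e/r!$. For $\lambda>\Lambda$, replace $\phi_\lambda$ by zero.

This defines $Z$ and gives the bound. The paths of $Z$ are linear combinations of the functions $\|x\|^{2i}\langle\phi_l(x),u\rangle$, where $i<r$, $l\le\Lambda+1$ and $u$ runs over a basis of the range of $\Pi_l$. Let $\mathcal F$ be the span of these functions and of the $\|x\|^{2i}$, $0\le i<r$.

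Fractional Brownian motion has features $\phi_\lambda(x)-\phi_\lambda(x_0)$. The second term is constant in $x$, and we keep it exactly. For $\lambda\ge1$ we treat the first term as above. For $\lambda<1$ we replace its component of degree zero, $e^{-\lambda\|x\|^2}$, by its Taylor polynomial, with error at most $\lambda/r!$. We treat the other components as above, and on them $\Gamma_\lambda$ has norm at most $\sqrt\lambda$. The squared error thus gains the factor $\lambda$. ∎

**Lemma A.6.** *Fix $\lambda_0,C_1>0$. There is $c_1>0$ such that, for $n$ large, $\lambda_0\le\Lambda\le C_1L^3$ and $\sqrt n\le d\le n^2$, some law $\pi$ on $\mathcal Q$ satisfies*
$$\theta_d(k_\sigma,\pi)\ge\sigma([\Lambda,2\Lambda])\ d^{-2}\exp\big(c_1\Lambda^{1/5}L^{2/5}\big).$$

*Proof.* Put
$$\Lambda'=\min(\Lambda,c_0L^3),\qquad N=\big\lfloor\tfrac18\Lambda'^{1/5}L^{2/5}\big\rfloor,\qquad\gamma=\Lambda'/N^3 .$$
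For a small universal $c_0$ and large $n$, we have $\gamma\le1$ and $cL^{2/5}\le N\le L/8$.

Let $u$ be uniform on $[0,1]^N$. Let $\pi$ be the law of $(\Lambda'/\Lambda)^{1/2}$ times the concatenation of the indicators $\mathbf 1_{(u_i,1]}$. By (6), $G_\lambda$ becomes
$$\prod_i\exp\big(-(\lambda/\Lambda)\gamma|u_i-u_i'|\big).$$
The spectral density of $e^{-\gamma|t|}$ is proportional to $\gamma/(\gamma^2+\omega^2)$. So for $\lambda\in[\Lambda,2\Lambda]$, each factor dominates half of the factor with $\lambda=\Lambda$, in the order of positive definite kernels. It follows that
$$\theta_d(k_\sigma,\pi)\ge\sigma([\Lambda,2\Lambda])\,2^{-N}\theta_d(G_\Lambda,\pi).$$

The $j$-th eigenvalue of $e^{-\gamma|t-t'|}$ on $[0,1]$ is $2\gamma/(\gamma^2+\omega_j^2)$, with $(j-1)\pi<\omega_j<j\pi$ [23, Section 3.4]. It is thus at least $\gamma/(6j^2)$. For an integer $J\ge1$, consider the indices $(j_1,\dots,j_N)$ with $\sum_i\lfloor\log_2j_i\rfloor=J$. Their number is
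$$2^J\binom{J+N-1}{N-1}\ge2^J(J/N)^{N-1},$$
and each gives a product eigenvalue of at least $(\gamma/24)^N4^{-J}$.

Let $J$ be the least positive integer with $2^J(J/N)^{N-1}\ge d$. Since $(J/N)^{N-1}\le e^J$, we have $J\ge L/4\ge2N$. Minimality gives $J\le4L$ and $2^J(J/N)^{N-1}\le2ed$. Hence
$$2^{-N}\theta_d(G_\Lambda,\pi)\ge\Big(\frac\gamma{48}\Big)^N4^{-J}\ge\frac1{(2eJd)^2}\Big(\frac{\Lambda'J^2}{48N^5}\Big)^N .$$
The last ratio is at least $8^5/(16\cdot48)>e^2$. As $N/\log L\to\infty$, the right-hand side is at least $d^{-2}e^N$ for large $n$. Finally $N\ge c_1\Lambda^{1/5}L^{2/5}$. ∎

### C. Proofs for Section IV

*Proof of Theorem IV.1.* Let $\eta=\eta_n$ tend to zero in (7), slowly enough that $n\ge n_0(\eta_n)$ and that both $n^{-c}$ and $n^{-\eta/3}$ are at most $e^{-\sqrt L}$. We obtain spaces $\mathcal F_n$ that do not depend on $\sigma$, with $\dim\mathcal F_n\le ne^{-\sqrt L}$. The approximation error in (7) is then at most
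$$\epsilon_n=(1+o(1))\,\bar\sigma((L/\kappa)^3).$$

We apply the predictor of Forster and Warmuth [21]. Let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(X_i))_{0\le i\le n}:f\in\mathcal F_n\}$. Put
$$h=P_{00},\qquad b=\sum_{i\ge1}P_{0i}y_i,\qquad\tilde Y_n(X_0)=(1-h)b .$$
Introduce the unobserved response $y_0=Y(X_0)+\tau\varepsilon_0$, and let $y=(y_0,\dots,y_n)$. Then $(y-Py)_0=(1-h)y_0-b$, and
$$(y_0-(1-h)b)^2-((1-h)y_0-b)^2=(2h-h^2)(y_0^2-b^2)\le2hy_0^2 .$$
By exchangeability, $\mathbb Eh\le\dim\mathcal F_n/(n+1)$ and
$$\mathbb E(y-Py)_0^2=\frac{\mathbb E\|y-Py\|^2}{n+1}\le\mathbb E(y_0-Z(X_0))^2\le\tau^2+\epsilon_n .$$
The number $h$ depends only on the inputs, and $y_0$ has bounded variance given the inputs. Subtracting $\tau^2$, we get
$$\mathbb E(Y(X_0)-\tilde Y_n(X_0))^2\le\epsilon_n+Ce^{-\sqrt L}$$
for every $\pi$. The last term is negligible. The matching lower bound is that of Theorem III.1. ∎

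*Proof of Proposition IV.2.* Let $N=\lceil8\log_2(2n)\rceil$. The Varshamov–Gilbert bound [24, Lemma 2.9] provides at least $2^{N/8}\ge2n$ words of $\{0,1\}^N$ at mutual Hamming distance at least $N/8$. Concatenate the corresponding constant functions. By (6), the resulting inputs are more than $2r$ apart, where $r=1/(6N)$. Let $\pi_n$ be uniform on them.

For any design, at least half of these inputs are at distance greater than $r$ from all design points. At such an input $x$, the error of a smoother is at least
$$\int\Big\|\phi_\lambda(x)-\sum_iw_i\phi_\lambda(x_i)\Big\|^2d\sigma\ge\int(1-2e^{-\lambda r^2})_+\,d\sigma\ge\tfrac12\bar\sigma(2/r^2).$$
Since $2/r^2\le CL^2$, the result follows. ∎

### D. Proofs for Section V

*Proof of Theorem V.1.* After a dilation, $K$ lies in the unit ball.

For the lower bound, let $\pi$ be uniform on $n^2$ points of $K$ at mutual distance at least $r=cL^{-1/\alpha}$. For $\lambda\ge L/r^2$,
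$$\sum_j\theta_j(G_\lambda,\pi)^2=\iint G_\lambda^2\,d\pi\,d\pi\le2n^{-2}.$$
The $n$ largest eigenvalues therefore sum to at most $\sqrt{2/n}$. Lemma A.4 and superadditivity give $e_n\ge\frac12\bar\sigma(L/r^2)$.

For the upper bound, cover $K$ by at most $n^{1/4}$ balls of radius $r=CL^{-1/\alpha}$ centered in $K$. Let $m=\lceil L^A\rceil$, with $A$ a large constant, and let $E$ be the approximating subspace of dimension $m$. Put
$$J=\Big\lfloor\frac L{4\log(m+1)}\Big\rfloor,\qquad\Lambda+1=\frac J{4r^2}\asymp\frac{L^{1+2/\alpha}}{\log L}.$$
Let $\lambda\le\Lambda+1$. On the ball with center $z$, use the feature map $\phi_\lambda(x-z)$ of (9). Project it on $\bigoplus_{j\le J}E^{\otimes j}$, which has dimension at most $(m+1)^J\le n^{1/4}$.

The squared norms of the components of $\phi_\lambda(x-z)$ form a Poisson law with mean $2\lambda\|x-z\|^2\le J/2$. So the degrees above $J$ contribute at most $e^{J/2}2^{-J}\le e^{-J/6}$. Projecting all the components on the tensor powers of $E$ loses
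$$1-\exp\big(-2\lambda\operatorname{dist}(x-z,E)^2\big)\le C\lambda m^{-2b}.$$
Adding the subspaces over the balls, and taking $A$ large enough, we obtain
$$\delta_{\lceil\sqrt n\rceil}(G_\lambda)\le e^{-J/6}+C\Lambda L^{-2Ab}\le\Lambda^{-\nu}.$$
Lemmas A.5 and A.3(a) give $e_n\le C\Lambda^{-\nu}$. ∎

*Proof of Corollary V.2.* By Brenier's theorem, the maps $T_\mu$ form the set $K$ of gradients $\nabla\varphi$, where $\varphi$ is convex on $[0,1]^D$ with partial derivatives in $[0,1]$. We normalize $\varphi(0)=0$ and check the assumptions of Theorem V.1 with $\alpha=D$.

Suppose that $\varphi$ and $\tilde\varphi$ are convex along the coordinate directions, with partial derivatives in $[0,1]$. On a line parallel to an axis, $u=\varphi-\tilde\varphi$ satisfies $\int u'^2=[uu']-\int u\,du'\le4\|u\|_\infty$. Hence
$$\|\nabla\varphi-\nabla\tilde\varphi\|_{L^2}^2\le4D\|\varphi-\tilde\varphi\|_\infty .\tag{10}$$
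With the Arzelà–Ascoli theorem, this shows that $K$ is compact. Bronshtein's theorem [25] states that uniformly bounded, uniformly Lipschitz convex functions on the cube have metric entropy $O(\delta^{-D/2})$ at scale $\delta$ in the uniform norm. So $\log\mathcal N(K,r)\le Cr^{-D}$.

For the reverse bound, divide the cube into cubes of side $h$ with corners $z_i$. Let $\beta$ be a nonzero smooth function with compact support in $(0,1)^D$ and Hessian of norm at most one. The functions
$$\tfrac12|z|^2+h^2\sum_i\omega_i\,\beta((z-z_i)/h),\qquad\omega_i\in\{0,1\},$$
are convex and equal $|z|^2/2$ near the boundary. Their gradients therefore belong to $K$. By the Varshamov–Gilbert bound, $\exp(ch^{-D})$ of these gradients are at mutual distance at least $ch$.

Finally, the multilinear interpolant $\tilde\varphi$ of $\varphi$ on the grid of mesh $h$ satisfies the assumptions of (10), and $\|\varphi-\tilde\varphi\|_\infty\le Dh$. So $K$ lies within distance $Ch^{1/2}$ of a subspace of dimension at most $(1+1/h)^D$. Theorem V.1 applies with $\nu=H$. ∎
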